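\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algoruled,lined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ex}{\mathbf{e}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\erf}{erf}

\title{Parallel Galton--Watson Process with Any Threshold $o(\sqrt n)$\\ and Any Number of Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bodini, Coti and David introduced a parallel generator of Galton--Watson trees in which a thread passes pending nodes to new threads in batches of size $t$, the threshold. For binary trees, they studied the running time when $t\in\{1,2\}$, processors are unlimited and spawning is free, and the lifetime of the first thread when $t\in\{1,2,4\}$. We determine the limit law of the running time, conditionally on the tree having $n$ nodes, for every critical offspring law of finite positive variance, every threshold $t=o(\sqrt n)$, every number of processors and every start-up cost, in a synchronous model without preemption. The three parameters may depend on $n$. The limit is $\int_0^1 dx/\min(\theta,\ex(x))$, where $\ex$ is a Brownian excursion and $\theta>0$ is the limiting rescaled number of processors; when $\theta=0$ the time is asymptotically deterministic. All moments converge, and the condition on $t$ is sharp. For binary trees we also find the limit law of the lifetime of the first thread for every $t$. Its mean is $(13t^2-1)/3$.
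\end{abstract}

\section{Introduction}

A Galton--Watson tree can be grown from its root by many processors at once, since disjoint subtrees are independent. In the critical case, however, most subtrees are tiny, and a thread created for a single node usually has almost nothing to do. Bodini, Coti and David~\cite{BCD} therefore let a thread accumulate pending nodes and give them away $t$ at a time. For uniform binary trees with $n$ nodes, they obtain a running time of order $\sqrt n$, with a Theta limit law, for $t=1$ and $t=2$. In these two cases the time can be read off the height of the tree, provided that every thread has a processor and that spawning costs nothing. They also compute the limiting lifetime of the first thread for $t=1,2,4$, with means $4$, $17$ and $69$, by a method which they consider intractable beyond $t=8$.

In this paper, we remove these restrictions. The offspring law is any critical law of finite positive variance, the threshold is any $t=o(\sqrt n)$, there are $p$ processors, and a new thread needs $c$ time units to start. Theorem~\ref{thm:time} gives the limit law of the running time $T$, jointly with the peak load. For uniform binary trees it implies
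\begin{equation}\label{eq:intro}
\EE T\sim\Bigl(1+\frac{c}{2t^2}\Bigr)\Bigl(t\sqrt{2\pi n}\,\erf\bigl(pt\sqrt{2/n}\bigr)+\frac np\,e^{-2p^2t^2/n}\Bigr),
\end{equation}
however $p$, $c$ and $t=o(\sqrt n)$ vary with $n$. The new limit laws appear when $p$ is of order $\sqrt n/t$. This includes the case of a fixed threshold and $\sqrt n$ processors, which motivates~\cite{BCD}. For binary trees, Theorem~\ref{thm:life} contains the three lifetime laws of~\cite{BCD} in one formula valid for all $t$.

Sequential sampling is well understood, see~\cite{Remy,DFLS} and recently~\cite{BD}. On the parallel side, the closest work besides~\cite{BCD} is that of Avis and Devroye~\cite{AD}, who count the jobs created by a different, budgeted, search of a conditioned tree. For $t=1$, $p=\infty$ and $c=0$, our problem is the classical one of the height. Its link with $\int dx/\ex(x)$ through a time change of the breadth-first walk is the approach of Kersting~\cite{Ker}; see also Addario-Berry~\cite{AB}. For $p=\infty$ the threads form a Crump--Mode--Jagers process, and related comparisons between chronological and genealogical heights are known for unconditioned forests~\cite{SS,dR}. For finite $p$ the threads compete for processors and the branching property is lost. Here we borrow two ideas. From Graham~\cite{Gra} we take the separation of the rounds in which all processors are busy from the others. From the theory of many-server queues~\cite{Reed,KR} we take the description of the system by convolutions of the process of entries into service.

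Section~\ref{sec:alg} describes the algorithm and the machine. Section~\ref{sec:an} analyzes the peak load, the running time and the lifetime of the first thread. Section~\ref{sec:impl} draws consequences for the choice of the parameters.

\section{Algorithms}\label{sec:alg}

We fix an offspring variable $\xi$ with values in $\{0,1,2,\dots\}$, mean $1$ and variance $\sigma^2\in(0,\infty)$. The \emph{binary case} is $\PP(\xi=0)=\PP(\xi=2)=1/2$. A node is \emph{pending} if it has been created but its children have not been drawn. The \emph{load} of a thread is the number of pending nodes it holds. Every thread executes Algorithm~\ref{alg}, the first one with a queue containing only the root.

\begin{algorithm}[h]
\KwData{a queue $Q$ of pending nodes, a threshold $t\ge1$}
\While{$Q$ is not empty}{
 remove the oldest node of $Q$\;
 give it an independent $\xi$-distributed number of children and append them to $Q$\;
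 \While{$|Q|\ge 2t$}{move the $t$ newest nodes of $Q$ to a new thread\;}
}
\caption{Thread with threshold $t$}\label{alg}
\end{algorithm}

In the binary case, the load is a simple random walk which is killed at $0$ and which splits into $t+t$ on reaching $2t$. For $t\ge2$ this is exactly the evolution of the total size of the two lists in \cite[Algorithm~3]{BCD}. For $t=1$ it is the version analyzed in that paper, where a thread follows one branch. All our parameters depend only on the loads, so their law is the same for stacks as for queues.

\subsection{Execution model}

There are $p\in\{1,2,\dots,\infty\}$ processors. Round $u=0,1,\dots$ takes place between times $u$ and $u+1$. At each integer time, idle processors are given to waiting threads, as long as both are available. A thread keeps its processor until it ends. Every thread but the first begins with $c\in\{0,1,\dots\}$ start-up rounds. After that it performs one iteration of the outer loop per round.

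We write $T$ for the total number of rounds, $P$ for the largest number of pending nodes at an integer time, and $M$ for the number of spawned threads. The \emph{lifetime} $\Lambda$ of a thread is the number of nodes it treats, and $\eta$ is the number of threads it spawns. As in~\cite{BCD}, we study the run conditionally on the tree having $n$ nodes, leaves included, for those $n$ which have positive probability. This conditional law is $\PP_n$, and the unconditioned law is $\PP$.

\section{Complexity Analysis}\label{sec:an}

We begin with the peak load, which introduces the random walk underlying the whole run. We then turn to the running time, and finally to the first thread. Throughout, $C$ and $\kappa$ denote positive constants that depend only on $\xi$ and may change from line to line. The notation $\asymp$ has the same uniformity.

We use three classical facts. First, let $f_x(k)$ be the probability that $x$ independent trees have $k$ nodes in total. By \cite[(2.3)--(2.5)]{ADJ},
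\begin{equation}\label{eq:f}
f_x(k)=\frac xk\,\PP(\xi_1+\dots+\xi_k=k-x)\le Cxk^{-3/2}e^{-\kappa x^2/k},\qquad f_1(n)\asymp n^{-3/2},
\end{equation}
where the $\xi_i$ are independent copies of $\xi$, and the possible sizes $n$ eventually form an arithmetic progression. Consequently
\begin{equation}\label{eq:f2}
f_x(k)\le C\min(x^{-2},k^{-1}),\qquad \sum_{j\ge k}f_x(j)\le \frac{Cx}{\sqrt k},\qquad \sum_{j\ge k}f_1(j)\ge\frac{\kappa}{\sqrt k}.
\end{equation}
Second, let $\ex$ be the Brownian excursion of duration $1$. Under $\PP_n$, with time divided by $n$ and space by $\sqrt n$, the breadth-first queue length converges in law to $\sigma\ex$, and the sequence of the heights of the nodes in depth-first order converges in law to $2\ex/\sigma$, both for the uniform norm~\cite{Ald,Duq,Ker}. Third, the height and the width, divided by $\sqrt n$, are bounded in every $L^q$ \cite[Corollary~1.3]{ADJ}.

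\subsection{Peak total load}

List the treated nodes round by round, breaking ties by the order in which the threads started. Let $\xi_j$ be the number of children of the $j$th node, and let $S_j=1+\sum_{i\le j}(\xi_i-1)$, stopped at its first zero. The next node to be treated is determined by the past, so under $\PP$ this is a random walk, and its first zero is the size of the tree. Thus, whatever $t,p,c$ are, $S$ has the law of the breadth-first queue length, and under $\PP_n$
\[
\ex_n(x):=S_{\lfloor nx\rfloor}/(\sigma\sqrt n)
\]
converges in law to $\ex$. If $\nu(u)$ is the number of nodes treated before time $u$, the total load at time $u$ is $Y(u)=S_{\nu(u)}$.

We have $\nu(u+1)-\nu(u)\le\max S$, which is $o(n)$ in probability. Also $P\le\max S$, and a breadth-first queue never exceeds twice the width. This gives the following form of \cite[Theorem~1]{BCD}, which we need for the joint law.

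\begin{theorem}\label{thm:load}
For arbitrary $t,p,c$ depending on $n$, the difference $P/(\sigma\sqrt n)-\max\ex_n$ tends to $0$ in $\PP_n$-probability, and $P/\sqrt n$ is bounded in every $L^q$.
\end{theorem}

We shall also use the auxiliary tree whose breadth-first queue length is $S$. It differs in general from the generated tree, but has the same law. Let $H$ be its height, and let $g(j)$ be the number of its generations that are entirely contained in its first $j$ nodes, so that $g(n)=H+1$. The map $\varphi(j)=j+S_j$ is nondecreasing, and its iterate $\varphi^k(0)$ is the size of the first $k$ generations. Hence
\begin{equation}\label{eq:g}
g(\varphi(j))\ge g(j)+1\qquad(0\le j<n).
\end{equation}
The excursion spends a positive time in every neighbourhood of $0$ and of its maximum. The convergence of the heights therefore gives, for every $\varepsilon>0$,
\begin{equation}\label{eq:ends}
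\lim_{\delta\to0}\limsup_{n\to\infty}\PP_n\bigl(g(\lfloor2\delta n\rfloor)+g(n)-g(\lfloor(1-\delta)n\rfloor)>\varepsilon\sqrt n\bigr)=0 .
\end{equation}

\subsection{Time complexity with $p$ processors}

Consider a thread started with $t$ nodes, under $\PP$. Let $\lambda$ be its mean lifetime. Define its mean load $\gamma$ so that $\lambda\gamma$ is the expected sum of its loads just before each of its $\Lambda$ iterations. Put
\[
a=1+\frac c\lambda,\qquad b=\gamma+\frac{ct}{\lambda},\qquad \theta_n=\frac{pb}{a\sigma\sqrt n}.
\]
In the binary case, a passage of the load from $t$ to $\{0,2t\}$ lasts $t^2$ steps on average, its law is symmetric about $t$, and a thread makes two passages on average. So
\begin{equation}\label{eq:bin}
\lambda=2t^2,\quad\gamma=t,\quad a=1+\frac c{2t^2},\quad b=at,\quad\theta_n=\frac{pt}{\sqrt n}.
\end{equation}

Informally, one node uses $a$ rounds of processor time and contributes $b$ to the sum over time of the loads of the running threads. When the total load is $Y$, one therefore expects $\min(p/a,Y/b)$ nodes to be treated per round. Our main result confirms this.

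\begin{theorem}\label{thm:time}
Let $t$, $p$ and $c$ depend arbitrarily on $n$, with $t=o(\sqrt n)$. The following hold under $\PP_n$.

\noindent(i) If $\theta_n\to\theta\in(0,\infty]$, then, in law and with all joint moments,
\[
\Bigl(\frac{\sigma T}{b\sqrt n},\ \frac{P}{\sigma\sqrt n}\Bigr)\longrightarrow\Bigl(\int_0^1\frac{dx}{\min(\theta,\ex(x))},\ \max\ex\Bigr).
\]
(ii) If $\theta_n\to0$, then $pT/(an)\to1$ in every $L^q$.

\noindent(iii) In all cases $\lambda M/n\to1$ in probability, and
\[
\EE_nT\sim\frac b\sigma\sqrt{2\pi n}\,\erf(\sqrt2\,\theta_n)+\frac{an}{p}\,e^{-2\theta_n^2}.
\]
\end{theorem}

It is known that $\int_0^1dx/\ex(x)$ has the law of $2\max\ex$~\cite{BY}, which is a Theta law. So in the binary case with $p=\infty$ and $c=0$, for every $t=o(\sqrt n)$ and $y>0$,
\[
\PP_n(T\le yt\sqrt n)\to\sum_{k\in\mathbb Z}(1-k^2y^2)e^{-k^2y^2/2},\qquad \EE_nT\sim t\sqrt{2\pi n}.
\]
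The cases $t=1,2$ are Theorems~2 and~3 of~\cite{BCD}, up to the normalizing constants printed there.

The range of $t$ cannot be enlarged. If $t\ge\varepsilon\sqrt n$, then
\begin{equation}\label{eq:sharp}
\liminf\PP_n(T=n)\ge\liminf\PP_n(\max S<2t)\ge\PP(\sigma\max\ex<2\varepsilon)>0,
\end{equation}
so no affine normalization of $T$ has a continuous limit law.

The rest of this subsection proves Theorem~\ref{thm:time}.

\subsubsection{A single thread}

Write $\PP^{x}$ for the unconditioned law of a thread whose current load is $x$, with $\Lambda$ and $\eta$ counted from that moment.

\begin{lemma}\label{lem:one}
There is $\kappa_0\in(0,1)$, depending only on $\xi$, such that for $1\le x<2t$ and $k\ge1$:
\begin{itemize}
\item[(a)] $\PP^x(\eta\ge1)\le x/(2t)$;
\item[(b)] $\PP^x(\Lambda\ge k)\le Cxk^{-1/2}e^{-\kappa k/t^2}$;
\item[(c)] $\PP^x(\eta=0,\Lambda=k)\le C\min\bigl(x^{-2},\,xk^{-3/2}e^{-\kappa k/t^2}\bigr)$;
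\item[(d)] $\PP^x(\Lambda>\kappa_0t^2)\ge\kappa_0x/t$;
\item[(e)] $\lambda\asymp t^2$ and $\gamma\asymp t$. As $t\to\infty$, $\lambda\sim2t^2/\sigma^2$ and $\gamma\sim t$.
\end{itemize}
\end{lemma}

\begin{proof}
The load is at most the free walk $x+\sum(\xi_i-1)$, with equality until the first spawn. Optional stopping gives (a). By~\eqref{eq:f2}, $\PP^x(\Lambda\ge k)\le Cx/\sqrt k$. In particular, from any load, the thread ends within $Ct^2$ steps with probability at least $1/2$. Use the first estimate on the first half of the $k$ steps, and the second repeatedly on the other half. This gives (b). The probability in (c) is at most $f_x(k)\le Cx^{-2}$. For the other bound, apply the Markov property after $\lfloor k/2\rfloor$ steps, and combine (b) with $f_y(\lceil k/2\rceil)\le C/k$.

Now let $k=\lfloor t^2/(32\sigma^2)\rfloor$. By Kolmogorov's inequality, with probability at least $1/2$ the first $k$ partial sums of the $\xi_i-1$ lie in $(-t/4,t/4)$. A spawn leaves at least $t$ nodes, so on this event a load that starts at $t$ or above stays above $t/2$ during $k$ steps. Hence $\lambda\ge(k+1)/2$ and $\lambda\gamma\ge(k+1)t/4$. Applying the same observation at the first spawn, we see that $\PP^x(\Lambda>k)$ is at least half the probability that the free walk survives $k$ steps. By~\eqref{eq:f2}, the latter is at least $1-(1-\kappa/\sqrt{k+1})^x\ge\kappa' x/t$. This proves (d). With (b) and $\gamma<2t$ we also get the orders in (e).

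Finally, divide the load by $t$ and let each step last $\sigma^2/t^2$. By Donsker's theorem, this process converges as $t\to\infty$ to a Brownian motion started at $1$, sent back to $1$ on hitting $2$, and killed at $0$. The limit makes on average two passages from $1$ to $\{0,2\}$. Each has mean duration $1$ and, by symmetry, mean area $1$. Since (b) gives uniform integrability, (e) follows.
\end{proof}

From now on we put
\[
N=n/t^2\to\infty,\qquad \mu=c+t^2,\qquad L=(\log N)^2 .
\]
By (e), $a\asymp\mu/t^2$, $b\asymp\mu/t$, $b\sqrt n\asymp\mu\sqrt N$ and $\theta_n\asymp p/\sqrt N$.

\subsubsection{Removing the conditioning}

Number the threads $0,1,\dots,M$ in the order of their starting times $s_0=0<s_1\le s_2\le\cdots$, with $s_i=\infty$ for $i>M$. The \emph{record} of a thread is the list of the offspring numbers it draws. All waiting threads hold exactly $t$ nodes. So we can build the run from an infinite sequence of independent records, identically distributed for $i\ge1$, by giving record $i$ to thread $i$. Let $\cF_k$ be generated by records $0,\dots,k$. Then $s_{k+1}$ is $\cF_k$-measurable.

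Dividing by $f_1(n)$ would lose a power of $n$, which is too much when $N$ grows slowly. We lose only a power of $N$ by letting the last thread absorb the conditioning.

\begin{lemma}\label{lem:transfer}
For any events $E_k\in\cF_k$, $k\ge0$,
\[
\PP_n(M\ge1,\,E_{M-1})\le CN^{3/2}\,t\,\PP(M\ge1,\,E_{M-1}).
\]
Moreover $\PP_n(M=0)\le Ce^{-\kappa N}$ and $\PP_n(M\ge1,\Lambda_M>Lt^2)\le CN^{3/2}e^{-\kappa L}$.
\end{lemma}

\begin{proof}
We have $\{M=k+1\}=A_k\cap\{\eta_{k+1}=0\}$, where $A_k=\{M>k,\ \eta_0+\dots+\eta_k=k+1\}\in\cF_k$. On this event, the size is $n$ for only one, $\cF_k$-measurable, value of $\Lambda_{k+1}$. By Lemma~\ref{lem:one}(c), and then (a),
\[
\PP(E_k,\,M=k+1,\,\text{size}=n)\le Ct^{-2}\,\PP(E_k\cap A_k)\le2Ct^{-2}\,\PP(E_k,\,M=k+1).
\]
Sum over $k$ and divide by $f_1(n)\asymp t^{-3}N^{-3/2}$. If we also require $\Lambda_{k+1}>Lt^2$, then (c) gives a further factor $e^{-\kappa L}$. Since $\PP(M\ge1)\le1/(2t)$, the last claim follows. The bound for $M=0$ is (c) with $x=1$ and $k=n$.
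\end{proof}

\subsubsection{A typical run}

Let $K(u)$ be the number of threads that have a processor during round $u$, and let $R(u)$ be their total load at time $u$. Both vanish outside $[0,T)$. Call a round $u<T$ \emph{free} if no thread waits during it, and let $U(u,v)$ be the number of free rounds in $[u,v)$. The scheduling rule says that
\begin{equation}\label{eq:compl}
K(u)\le p\quad\text{and}\quad R(u)\le Y(u),\quad\text{with at least one equality}\qquad(0\le u<T).
\end{equation}
Indeed $R(u)=Y(u)$ in a free round, and $K(u)=p$ in any other.

We shall express both $K$ and $R$ through $B(u)=\#\{i\ge1:s_i\le u\}$. Let $X(v)$ be the load of a spawned thread $v\ge0$ rounds after its start. It is positive exactly when $v<D:=c+\Lambda$. As $X$ is a supermartingale with $X(0)=t$, there is a positive integer variable $D'$ with
\[
\PP(D'>v)=\EE X(v)/t\le2\,\PP(D>v).
\]
By definition, $\EE D=a\lambda$ and $\EE D'=b\lambda/t$. Let $h=\lceil\mu/L\rceil$, and let $\Delta=O(L\mu)$ be the least multiple of $h$ that is at least $c+Lt^2$. Put $V_1=\min(D,\Delta)$ and $V_2=\min(D',\Delta)$. By Lemma~\ref{lem:one},
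\begin{equation}\label{eq:V}
\EE V_1\sim a\lambda\asymp\mu,\qquad \EE V_2\sim b\lambda/t\asymp\mu,\qquad h-1=o(\mu).
\end{equation}
Define
\[
\nabla_iB(u)=B(u)-\sum_v\PP(V_i=v)B(u-v)=\sum_{j=1}^{B(u)}\overline F_i(u-s_j),\qquad\text{where }\overline F_i(v)=\PP(V_i>v).
\]

\begin{lemma}\label{lem:good}
For every $q\geq1$ we have $\EE_nM^q=O(N^q)$. There is an event $\cG$, with $\PP_n(\cG^c)=O(N^{-q})$ for every $q$, on which the following hold, uniformly in $t,p,c$.

\noindent(G1) $M\ge1$, and for $0\le k\le M$ we have $\Lambda_k\le Lt^2$ and $|\Lambda_1+\dots+\Lambda_k-k\lambda|\le2t^2N^{2/3}$.

\noindent(G2) For all $u\in h\mathbb Z$,
\[
K(u)=(1+O(1/L))\nabla_1B(u)+O(L^2),\qquad R(u)/t=(1+O(1/L))\nabla_2B(u)+O(L^2).
\]
(G3) For all $0\le u\le v\le T$, \ $U(u,v)\le Cb\bigl(g(\nu(v))-g(\nu(u))\bigr)+CL\mu$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:transfer}, we may discard any event that is determined by the records before the last one and whose intersection with $\{M\ge1\}$ has $\PP$-probability $O(t^{-1}N^{-q})$ for all $q$. Recall that $\{M\ge1\}\in\cF_0$ has probability at most $1/(2t)$.

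\emph{Proof of (G1).} By Lemma~\ref{lem:one}(b), the variables $\Lambda_i/t^2$, $i\ge1$, have a uniformly bounded exponential moment, so Bernstein's inequality applies. For $k\ge k_0=\lceil2n/\lambda\rceil\asymp N$ it gives $\PP(\Lambda_1+\dots+\Lambda_k\le n)\le e^{-\kappa k}$. Hence $\PP_n(M>k)\le CN^{3/2}e^{-\kappa k}$. This proves the moment bound and lets us assume $M\le k_0$.

For $1\le k\le k_0$, a deviation of the $k$th sum larger than $t^2N^{2/3}$ has probability at most $2e^{-\kappa N^{1/3}}$, and $\PP(\Lambda_k>Lt^2)\le Ce^{-\kappa L}$. These events are independent of $\cF_0$. Also $\PP(\Lambda_0>Lt^2)\le Ct^{-1}e^{-\kappa L}$. This settles the indices $k<M$. The two last bounds of Lemma~\ref{lem:transfer} settle $k=M$ and exclude $M=0$.

Since $n=\Lambda_0+\dots+\Lambda_M$, property (G1) implies
\begin{equation}\label{eq:M}
M=n/\lambda+O(N^{2/3}),\qquad T\le n+cM=(1+o(1))\,an\le C\mu N .
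\end{equation}
It also implies that no thread runs for more than $\Delta$ rounds.

\emph{Proof of (G2).} Fix $u$. For $j\ge1$, let $x_j\in[0,2]$ be the contribution of thread $j$ to $K(u)$, or to $R(u)/t$. It is $\cF_j$-measurable. Its conditional mean $m_j$ given $\cF_{j-1}$ is zero if $s_j>u$. Otherwise it is the tail function of $D$, respectively of $D'$, evaluated at $u-s_j$.

For $|s|\le1/2$ we have $e^{sx_j}\le1+(s+2s^2)x_j$. Therefore $\exp\sum_{j\le k}\bigl(s(x_j-m_j)-2s^2m_j\bigr)$ is a supermartingale. Take $s=\pm1/(2L)$. By the maximal inequality, except with probability $2e^{-L/2}$ given $\cF_0$,
\[
\Bigl|\sum_{j=1}^k(x_j-m_j)\Bigr|\le\frac1L\sum_{j=1}^km_j+L^2\qquad\text{for all }k .
\]
We use this with $k=M-1$ at the $O(NL)$ multiples of $h$ in $[0,C\mu N+\Delta]$. Threads $0$ and $M$, and the truncation at $\Delta$, change the sums by $O(1)$. Outside this range of $u$, all of $K$, $R$ and $\nabla_iB$ vanish, by~\eqref{eq:M}.

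\emph{Proof of (G3).} Let $r=\max(1,\lfloor\kappa_0^2t/8\rfloor)\asymp t$, and let $A\ge2$ be a large integer constant. After the first spawn, cut the sequence of free rounds into consecutive \emph{trials} of $A\mu$ free rounds each. A trial begins with its first free round, at a time $u'$. It ends at the time $v'$ just after its $A\mu$th free round, or at $v'=T$ if the run stops earlier. It \emph{succeeds} if $\nu(v')\ge\varphi^r(\nu(u'))$. This is decided by the rounds before $v'$, and it always holds when $v'=T$.

We claim that under $\PP$, given the rounds before $u'$, a trial succeeds with probability at least $1/2$. Write $Y=Y(u')$. At time $u'$ all unfinished threads have a processor. There are three cases.

Suppose $r=1$. A node pending at time $u'$ has rank less than $2t$ in its queue, and this rank never increases. A node of rank at most $t$ is never moved to another thread, so the node goes through at most one start-up period. In every other free round it is treated or its rank decreases. All $Y$ nodes are thus treated within $c+2t\le A\mu$ free rounds, and the trial succeeds.

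Suppose $r>1$ and $Y\ge16t/\kappa_0$. The present threads evolve independently. By Lemma~\ref{lem:one}(d), the number of those that will treat more than $\kappa_0t^2$ further nodes has mean at least $\kappa_0Y/t\ge16$. By Chebyshev's inequality it is at least $\kappa_0Y/(2t)$ with probability at least $3/4$. These threads keep their processors, so in that case $\nu(v')-\nu(u')\ge\kappa_0^2tY/2\ge4rY$. On the other hand, $\varphi^r(\nu(u'))-\nu(u')$ is distributed as the size of the first $r$ generations of a critical process with $Y$ ancestors. Its mean is $rY$, so it is at most $4rY$ with probability at least $3/4$. The claim follows in this case.

Suppose $r>1$ and $Y<16t/\kappa_0$. By~\eqref{eq:f2}, for a large constant $A_1$, at most $A_1t^2$ nodes remain to be treated, with probability at least $3/4$. By Lemma~\ref{lem:one}(d), for a large constant $A_2$, the next $A_2$ records have total lifetime more than $A_1t^2$, with probability at least $3/4$. If both events occur, fewer than $A_2$ further threads are created. At most $Y/t$ of the present threads are still starting up. So the run ends within $A_1t^2+c(A_2+16/\kappa_0)$ rounds, which is at most $A\mu$ if $A$ is large. This proves the claim.

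By Azuma's inequality, given $M\ge1$, a specified block of $k$ consecutive trials exists and has fewer than $k/4$ successes with probability at most $e^{-k/8}$. By~\eqref{eq:M}, only the first $CN$ trials matter. The rounds before $s_M$ are determined by the records before the last one. So we may assume that every block of $k\ge L$ trials that ends by time $s_M$ contains at least $k/4$ successes.

Since $\nu(s_M)<n$, each of these successes increases $g(\nu(\cdot))$ by at least $r$, by~\eqref{eq:g}. Hence at most $L+4(g(\nu(v))-g(\nu(u)))/r$ trials lie within $[u,\min(v,s_M)]$. Every other free round of $[u,v)$ belongs to one of two further trials, or precedes the first spawn, or comes after $s_M$. There are $O(\Delta)$ such rounds. As $\mu/r\asymp b$, this proves (G3).
\end{proof}

\subsubsection{A comparison principle}

By (G2), relation~\eqref{eq:compl} is an approximate equation for $B$ alone. We do not know which of its two constraints is tight at a given time. The next lemma, a form of the usual maximum principle for Bellman equations, shows that this does not matter.

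\begin{lemma}\label{lem:comp}
Let $B$ be nondecreasing, let $\rho\ge0$, and let $u_0\le u_1$ be multiples of $h$. Assume $\EE V_i>h-1$ for $i=1,2$, and put $I=h\mathbb Z\cap(u_0,u_1]$.

\noindent(i) If, for one fixed $i$, $\nabla_iB(u)\le\rho(\EE V_i-h+1)$ for all $u\in I$, then $B(u_1)-B(u_0)\le\rho(u_1-u_0+\Delta)$.

\noindent(ii) If for each $u\in I$ there is an $i$ with $\nabla_iB(u)\ge\rho(\EE V_i+h-1)$, then $B(u_1)-B(u_0-\Delta)\ge\rho(u_1-u_0)$.
\end{lemma}

\begin{proof}
Put $G(u)=B(u)-\rho u$, and let $V_i^-$ and $V_i^+$ be $V_i$ rounded down and up to a multiple of $h$. Expectations here concern $V_i$ only. In case (i), the monotonicity of $B$ gives $G(u)\le\EE G(u-V_i^-)$ for $u\in I$. Since $\PP(V_i^->0)>0$, $G(u)$ is at most the maximum of $G$ on $h\mathbb Z\cap[u-\Delta,u)$. By induction, $G(u_1)$ is at most its maximum on $h\mathbb Z\cap[u_0-\Delta,u_0]$, hence at most $B(u_0)-\rho(u_0-\Delta)$. In case (ii), $G(u)\ge\EE G(u-V_i^+)$ for some $i$, and $h\le V_i^+\le\Delta$. The same induction gives $G(u_1)\ge B(u_0-\Delta)-\rho u_0$.
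\end{proof}

\subsubsection{Conclusion}

We can now assemble the estimates.

\begin{proof}[Proof of Theorem~\ref{thm:time}]
\emph{Moments, and part (ii).} The run uses $n+cM$ rounds of processor time, and all processors are busy in a round that is not free. So
\[
(n+cM)/p\le T\le(n+cM)/p+U(0,T).
\]
On $\cG$ we have $n+cM\sim an$ and $U(0,T)\le Cb(H+1)+o(b\sqrt n)$. Off $\cG$ we use $T\le\mu(N+M)$, and $\EE_n[(N+M)^q;\cG^c]\to0$ by the Cauchy--Schwarz inequality. Therefore $T/(an/p+b\sqrt n)$ is bounded in every $L^q$. Since $an/p=b\sqrt n/(\sigma\theta_n)$, part (ii) follows. By Theorem~\ref{thm:load}, it remains for (i) to prove the convergence in law of $\sigma T/(b\sqrt n)$ jointly with $\ex_n$.

\emph{Nodes and threads.} Assume $\theta_n\to\theta>0$. By Skorokhod's representation, we may suppose that almost surely $\ex_n\to\ex$ uniformly and $\cG$ holds for all large $n$. We argue on such a realization, on which the implied constants may now depend.

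We have $R\le Y=O(\sqrt n)$, so (G2) gives $\nabla_2B=O(\sqrt N)$ on $h\mathbb Z$. Lemma~\ref{lem:comp}(i), with $\rho=O(\sqrt N/\mu)$, yields
\begin{equation}\label{eq:window}
\sup_u\,\bigl(B(u)-B(u-\Delta)\bigr)=O(L\sqrt N)=o(N).
\end{equation}
Threads started by time $u-\Delta$ have ended by time $u$. Thus $\sum_{i=1}^{B(u-\Delta)}\Lambda_i\le\nu(u)\le\sum_{i=0}^{B(u)}\Lambda_i$, and (G1) gives $\nu(u)=\lambda B(u)+o(n)$ uniformly in $u$. For $0<x<1$, let $\tau_x$ be the first time at which $\nu\ge xn$. The jumps of $\nu$ are $O(\sqrt n)$, so
\begin{equation}\label{eq:Btau}
B(\tau_x)=(x+o(1))\,n/\lambda .
\end{equation}

\emph{The middle of the run.} Fix $0<x<x'<1$, and let $e^->0$ and $e^+$ be the minimum and maximum of $\ex$ on $[x,x']$. For $\tau_x\le u<\tau_{x'}$, the ratio $Y(u)/(\sigma\sqrt n)$ lies between $e^--o(1)$ and $e^++o(1)$. Both $p$ and $Y(u)/t$ are at least of order $\sqrt N$, so the terms $O(L^2)$ in (G2) are negligible. Put $\omega=\sigma\sqrt n/(b\lambda)\asymp\sqrt N/\mu$, so that $p/(a\lambda)=\omega\theta_n$. By~\eqref{eq:compl}, \eqref{eq:V} and (G2), uniformly over the multiples $u$ of $h$ in this interval,
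\[
\frac{\nabla_1B(u)}{\EE V_1}\le(1+o(1))\,\omega\theta_n\quad\text{and}\quad\frac{\nabla_2B(u)}{\EE V_2}\le(1+o(1))\,\omega e^+,
\]
and also
\[
\frac{\nabla_1B(u)}{\EE V_1}\ge(1-o(1))\,\omega\theta_n\quad\text{or}\quad\frac{\nabla_2B(u)}{\EE V_2}\ge(1-o(1))\,\omega e^- .
\]
If $p=\infty$, the second alternative always holds.

By~\eqref{eq:window} and~\eqref{eq:Btau}, the interval $[\tau_x,\tau_{x'})$ is eventually longer than $\Delta$. Apply Lemma~\ref{lem:comp} between its first and last multiples of $h$. Use $\rho=(1+o(1))\,\omega\min(\theta,e^+)$ in part (i) and $\rho=(1-o(1))\,\omega\min(\theta,e^-)$ in part (ii). All boundary terms are $o(N)$, by~\eqref{eq:window} and $\omega\Delta=O(L\sqrt N)$. With~\eqref{eq:Btau} and $n/(\lambda\omega)=b\sqrt n/\sigma$, we obtain
\[
\frac{x'-x}{\min(\theta,e^+)}-o(1)\le\frac{\sigma(\tau_{x'}-\tau_x)}{b\sqrt n}\le\frac{x'-x}{\min(\theta,e^-)}+o(1).
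\]
Sum over a fixed partition of $[\delta,1-\delta]$, let $n\to\infty$, and then refine the partition. This gives
\begin{equation}\label{eq:bulk}
\frac{\sigma(\tau_{1-\delta}-\tau_\delta)}{b\sqrt n}\longrightarrow\int_\delta^{1-\delta}\frac{dx}{\min(\theta,\ex(x))}.
\end{equation}

\emph{The two ends of the run.} A thread that runs during $[0,\tau_\delta)\cup[\tau_{1-\delta},T)$ has index at most $B(\tau_\delta)$ or larger than $B(\tau_{1-\delta}-\Delta)$. By (G1), \eqref{eq:window} and~\eqref{eq:Btau}, these threads use at most $(2\delta+o(1))an$ rounds of processor time. So at most $(2\delta+o(1))\,b\sqrt n/(\sigma\theta_n)$ rounds of this set are not free. By (G3), the number of its free rounds is at most
\[
Cb\bigl(g(\lfloor2\delta n\rfloor)+g(n)-g(\lfloor(1-\delta)n\rfloor)\bigr)+o(b\sqrt n).
\]
By~\eqref{eq:ends}, the ratio $(\tau_\delta+T-\tau_{1-\delta})/(b\sqrt n)$ therefore tends to $0$ in probability when $n\to\infty$ and then $\delta\to0$.

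The mean occupation density of $\ex$ at level $y$ is $4ye^{-2y^2}$~\cite{Chung}. Hence
\[
\Psi(\theta):=\EE\int_0^1\frac{dx}{\min(\theta,\ex(x))}=\sqrt{2\pi}\,\erf(\sqrt2\,\theta)+\frac{e^{-2\theta^2}}{\theta}<\infty .
\]
We can thus let $\delta\to0$ in~\eqref{eq:bulk}, which proves (i).

\emph{Part (iii).} The claim on $M$ is in~\eqref{eq:M}. The claim on $T$ reads $\EE_nT\sim\Psi(\theta_n)\,b\sqrt n/\sigma$. It suffices to check it along subsequences on which $\theta_n$ converges in $[0,\infty]$. There it follows from (i), or from (ii) and $\Psi(\theta)\sim1/\theta$ as $\theta\to0$.
\end{proof}

Formula~\eqref{eq:intro} is part (iii) with the values~\eqref{eq:bin}.

\subsection{Lifetime of the first thread for every threshold}

In this subsection $\xi$ is binary and $n$ is odd. In place of one specification per threshold, we use the gambler's ruin problem. Let $\mathsf T_k$ and $\mathsf U_k$ be the Chebyshev polynomials, defined by $\mathsf T_k(\cosh z)=\cosh kz$ and $\mathsf U_{k-1}(\cosh z)=\sinh kz/\sinh z$. We evaluate them at $1/u$, where $u\in(0,1]$ marks the steps.

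Let $y_x$ be the generating function of the time a simple random walk from $x$ takes to reach $2t$, on the event that it does so before $0$. Then $y_x=u(y_{x-1}+y_{x+1})/2$, $y_0=0$ and $y_{2t}=1$, so $y_x=\mathsf U_{x-1}/\mathsf U_{2t-1}$. Since $\mathsf U_{2t-1}=2\mathsf T_t\mathsf U_{t-1}$, we get $y_1=1/(2\mathsf T_t\mathsf U_{t-1})$ and $y_t=1/(2\mathsf T_t)$. By symmetry, $y_t$ also describes a passage from $t$ to $0$.

A first thread that spawns $j\ge1$ threads goes from $1$ to $2t$, then $j-1$ times from $t$ to $2t$, and then from $t$ to $0$. Therefore
\begin{equation}\label{eq:first}
\EE[u^{\Lambda_0};\,\eta_0=j]=\frac1{\mathsf U_{t-1}\,(2\mathsf T_t)^{j+1}} .
\end{equation}
Conditioning on a large size biases this law by the number $tj$ of nodes given away.

\begin{theorem}\label{thm:life}
In the binary case, uniformly for $t\ge1$ and odd $n\ge t^2$, the law of $\Lambda_0$ under $\PP_n$ is within total variation distance $O(t^2/n)$ of the law with probability generating function
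\[
\Phi_t(u)=\frac{t}{\mathsf U_{t-1}(1/u)\,\bigl(2\mathsf T_t(1/u)-1\bigr)^2},
\]
and
\[
\EE_n\Lambda_0=\frac{13t^2-1}{3}+O\Bigl(\frac{t^4}{n}\Bigr).
\]
If $t\to\infty$ and $t=o(\sqrt n)$, then for every $s>0$
\[
\EE_ne^{-s\Lambda_0/t^2}\longrightarrow\frac{\sqrt{2s}}{\sinh\sqrt{2s}\,\bigl(2\cosh\sqrt{2s}-1\bigr)^2}.
\]
\end{theorem}

\begin{proof}
Put $\pi(k,j)=tj\,\PP(\Lambda_0=k,\eta_0=j)$. Summing~\eqref{eq:first} gives $\sum_{k,j}\pi(k,j)u^k=\Phi_t(u)$. As $\Phi_t(1)=1$, $\pi$ is a probability law, and $\pi(\eta_0=j)=j2^{-j-1}$. With $1/u=\cosh z$,
\[
\Phi_t(u)=\frac{t\sinh z}{\sinh tz\,(2\cosh tz-1)^2}=1-\Bigl(\frac{t^2-1}{6}+2t^2\Bigr)z^2+O_t(z^4),\qquad u=1-\frac{z^2}2+O(z^4).
\]
So $\EE_\pi\Lambda_0=(13t^2-1)/3$. Next, $\EE\eta_0^2=\EE_\pi\eta_0/t=3/t$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:one}(b) then give, for $k\ge t^2$,
\begin{equation}\label{eq:pitail}
\pi(\Lambda_0\ge k)=t\,\EE[\eta_0;\Lambda_0\ge k]\le Ce^{-\kappa k/t^2}.
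\end{equation}

The nodes given away are the roots of independent trees. So for $j\ge1$,
\[
\PP_n(\Lambda_0=k,\eta_0=j)=\pi(k,j)\,w(k,j),\qquad w(k,j)=\frac{f_{tj}(n-k)}{tj\,f_1(n)},
\]
with $w=0$ for $k\ge n$. On the support of $\pi$ we have $n-k\equiv tj\pmod 2$. For $x\equiv m\pmod2$,
\[
f_x(m)=\frac xm\,2^{-m}\binom{m}{(m+x)/2}=\sqrt{2/\pi}\;x\,m^{-3/2}\bigl(1+O(x^2/m)\bigr).
\]
This follows from Stirling's formula if $x^2\le m$, and from~\eqref{eq:f} otherwise. Hence $w=1+O((k+t^2j^2)/n)$ for $k\le n/2$. For $k>n/2$ we have $(1-w)_+\le2k/n$. The total variation distance is therefore at most $\EE_\pi(1-w)_+=O(t^2/n)$.

For the mean, we write
\[
|\EE_n\Lambda_0-\EE_\pi\Lambda_0|\le n\,\PP_n(M=0)+\EE_\pi\bigl[\Lambda_0|w-1|\bigr].
\]
By~\eqref{eq:pitail}, the range $k\le n/2$ contributes $O(t^4/n)$. For $k>n/2$, \eqref{eq:f2} gives $w\le CN^{3/2}$. By~\eqref{eq:pitail} and Lemma~\ref{lem:one}(c), this range and the term $n\PP_n(M=0)$ contribute $O(t^2N^{5/2}e^{-\kappa N})=O(t^4/n)$. Finally, for $u=e^{-s/t^2}$ we have $tz\to\sqrt{2s}$, which gives the Laplace transform.
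\end{proof}

For $t=1,2,4$ the formula gives
\[
\frac{u^2}{(2-u)^2},\qquad\frac{u^5}{(4-3u^2)^2},\qquad\frac{u^{11}}{(2-u^2)(16-16u^2+u^4)^2},
\]
which are the limit laws in Theorems~4, 5 and~6 of~\cite{BCD}. The first thread is not typical. By Theorem~\ref{thm:time}(iii), the average lifetime $n/(M+1)$ of all the threads is equivalent in probability to $2t^2$ when $t=o(\sqrt n)$.

\section{Consequences for implementation}\label{sec:impl}

We return to a general critical offspring law of finite positive variance, in the model of Section~\ref{sec:alg}.

\subsection{Number of processors}

By Theorem~\ref{thm:time}, $p\,\EE_nT/n\sim a\cdot\theta_n\Psi(\theta_n)$. Both factors are at least $1$. The first tends to $1$ exactly when $c=o(t^2)$. The second equals $\EE\int_0^1\max(1,\theta_n/\ex(x))\,dx$, so it tends to $1$ exactly when $\theta_n\to0$. This characterizes perfect speed-up.

\begin{corollary}
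Let $t=o(\sqrt n)$ and $p<\infty$. Then $\EE_nT\sim n/p$ if and only if $c=o(t^2)$ and $pt=o(\sqrt n)$.
\end{corollary}

\subsection{Choice of the threshold}

When spawning is free, threshold $1$ is optimal in a strong sense. Consider any algorithm that grows the tree from the root and treats in each round at most $p$ pending nodes, chosen from the past. Its walk $S$ has the same law as ours, and
\[
\nu(u+1)\le\min\bigl(\nu(u)+p,\ \varphi(\nu(u))\bigr).
\]
The right side is nondecreasing in $\nu(u)$, and Algorithm~\ref{alg} with $t=1$ and $c=0$ achieves equality. By induction on $u$, its running time under $\PP_n$ is stochastically the smallest. So Theorem~\ref{thm:time}, with $a=b=1$, gives the optimal time for this class of algorithms. Samplers that build the tree from a global encoding are outside this class.

When spawning is expensive, a fixed threshold gives a mean time of order $c\sqrt n$ with unlimited processors. A growing threshold does better.

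\begin{corollary}
Let $p=\infty$, $c\to\infty$ and $c=o(n)$. Then
\[
\min_t\EE_nT\sim2\sqrt{\pi cn},
\]
whatever the variance is. A sequence of thresholds achieves this equivalent if and only if $t\sim\sigma\sqrt{c/2}$.
\end{corollary}

\begin{proof}
Passing to subsequences, it suffices to consider three cases. If $t$ is bounded, then $\EE_nT$ is of order $c\sqrt n$. If $t\ge\varepsilon\sqrt n$, then $\EE_nT$ is at least of order $n$, by~\eqref{eq:sharp}. Both are much larger than $\sqrt{cn}$. If $t\to\infty$ and $t=o(\sqrt n)$, then Theorem~\ref{thm:time} and Lemma~\ref{lem:one}(e) give
\[
\EE_nT\sim\Bigl(\frac t\sigma+\frac{c\sigma}{2t}\Bigr)\sqrt{2\pi n}.
\]
The first factor is at least $\sqrt{2c}$, and it is equivalent to $\sqrt{2c}$ exactly when $t\sim\sigma\sqrt{c/2}$.
\end{proof}

\end{document}
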